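# A Short Proof of Mendelson's Theorem on the Limitations of Embedding Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelson proved that a random subset of the combinatorial cube is very unlikely to be represented, even approximately, as a Lipschitz image of part of a class of small combinatorial dimension. We give a short, self-contained proof of his theorem in full generality. A single induction on the number of coordinates replaces the Zarankiewicz estimate, the extraction of a sub-matrix and the Sauer–Shelah lemma.

## 1 Introduction

This note gives a short proof of the main theorem of Mendelson [7], which restricts the classification problems that a fixed class of functions can model. A problem is a set $A\subset\{-1,1\}^n$. To model it in a class $H$ of functions on $\Omega$, one looks for points $x_1,\dots,x_n\in\Omega$ and a Lipschitz function $\phi$ such that each vector in $A$ has the form $(\phi(h(x_j)))_{j=1}^n$ with $h\in H$. In the standard example, $H$ is the set of linear functionals of norm at most one on a Hilbert space, and the Lipschitz constant of $\phi$ is the reciprocal of the margin.

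For that example, Ben-David, Eiron and Simon [2] showed that most problems, even among those of bounded VC dimension, admit only a very small margin. Sharp bounds for random sign matrices appear in [5]. Mendelson treated general normed spaces and Lipschitz functions in [6], and removed the linear structure altogether in [7]. His theorem involves two notions, the first of which goes back to Pajor [8].

**Definition 1.** *A finite set $T\subset\Omega$ is $\varepsilon$ P-shattered by $H$ if there are $V_+,V_-\subset\mathbb R$, at distance at least $\varepsilon$ from each other, such that for each $J\subset T$ some $h\in H$ maps $J$ into $V_+$ and $T\setminus J$ into $V_-$. The supremum of the sizes of such sets is $P\text{-}VC(H,\varepsilon)$.*

**Definition 2.** *Let $1/2<\delta\le1$. A set $A\subset\{-1,1\}^n$ is $(L,\delta)$ weakly represented in $H$ if there are $x\in\Omega^n$ and an $L$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ such that, for each $v\in A$, some $h\in H$ satisfies $\phi(h(x_j))=v(j)$ for at least $\delta n$ indices $j$.*

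Let $\mathcal N(\varepsilon,\Omega^n,d_n)$ be the least number of open balls of radius $\varepsilon$ that cover $\Omega^n$ in the pseudometric

$$d_n(x,y)=\frac1n\sup_{h\in H}\sum_{j=1}^n|h(x_j)-h(y_j)|.$$

**Theorem 1 (Mendelson [7]).** *There are absolute constants $k,k'>0$ and, for each $1/2<\delta\le1$, positive constants $c(\delta),C(\delta),c'(\delta),c''(\delta),n_0(\delta)$ with the following property. Let $H$ be a class of functions from $\Omega$ to $[-1,1]$, and let $L>0$. Suppose that $n\ge n_0(\delta)$, that $P\text{-}VC(H,k/L)\le c(\delta)n$, and that*

$$2^n\ge N\ge C(\delta)\max\left\{\frac{k'L}{n},\ \frac{\log\mathcal N(c'(\delta)/L,\Omega^n,d_n)}{n}\right\}.$$

*Then a uniformly random $N$-element subset of $\{-1,1\}^n$ is $(L,\delta)$ weakly represented in $H$ with probability at most $\exp(-c''(\delta)Nn)$.*

In [7], one generic symbol stands for both $c(\delta)$ and $C(\delta)$. Section 3 shows that it has to be read as two constants.

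We keep the outer scheme of [7], which is to discretize $x$ and $\phi$ and take a union bound. The difficulty lies in the question that remains after discretizing.

**Question 1.** *Let $F\subset\{-1,0,1\}^n$, and suppose that there is no large set of coordinates on which $F$ realizes every sign pattern. How many $v\in\{-1,1\}^n$ can agree with some member of $F$ on substantially more than half of the coordinates?*

If there are no zero entries, $F$ is small by the Sauer–Shelah lemma, and a union bound over $F$ answers the question. In general $F$ need not be small. For instance, $\{0,1\}^n$ has $2^n$ elements and does not realize both signs on any coordinate.

The answer in [7] is reached by contradiction. One applies the Zarankiewicz estimate to an exponentially tall matrix, tunes the dimensions of a constant sub-matrix, projects onto its columns, and invokes the Sauer–Shelah lemma.

Later work on *partial concept classes* offers two other routes, although we have not seen either applied to Theorem 1. Alon, Hanneke, Holzman and Moran [1, Theorem 12] fill in the zeros so that few distinct vectors result (see also [3, 4]). They construct a prediction algorithm from Pajor's inequality (2.1) below, bound the number of its mistakes, and encode each completed vector by those mistakes. Hoeffding's inequality and a union bound then apply. More recently, Zou [9] bounded the expected best agreement with a random $v$ by chaining, and his bound can be combined with concentration of measure.

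Our observation is that none of these constructions is needed. Pajor's inequality directly bounds an exponential moment of the best agreement (Lemma 2), by an induction about as long as the usual proof of the Sauer–Shelah lemma alone. Counting shattered sets is Pajor's idea [8], and it is used for partial classes in [1]. Passing from a moment to a tail bound is the usual Chernoff argument. The proof below relies on no result from the references.

We end with some notation. Logarithms are natural, and $[n]=\{1,\dots,n\}$. For $f\in\{-1,0,1\}^n$ and $v\in\{-1,1\}^n$, put

$$a(f,v)=|\{j\in[n]: f(j)=v(j)\}|.$$

## 2 Proof of Theorem 1

Write $\delta=\frac12+2\theta$, and choose $c\in(0,1)$ so small that $c\log(e/c)\le\theta^2$. We prove the theorem with

$$k=1,\quad k'=9,\quad c(\delta)=c,\quad C(\delta)=\frac4{\theta^2},\quad c'(\delta)=\frac\theta4,\quad c''(\delta)=\frac{\theta^2}4,\quad n_0(\delta)=\frac8{\theta^2}.$$

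### 2.1 Covering

Let $D\subset\Omega^n$ be the set of centres of a smallest cover of $\Omega^n$ by balls of radius $\theta/(4L)$. Partition $[-1,1]$ into $\lceil8L\rceil$ intervals of length at most $1/(4L)$, called *cells*. Let $\Psi$ be the set of maps $\psi:[-1,1]\to\{-1,0,1\}$ that are constant on each cell and satisfy $|t-t'|\ge1/L$ whenever $\psi(t)=1$ and $\psi(t')=-1$. Then $|\Psi|\le3^{8L+1}\le e^{9L+2}$.

For $\psi\in\Psi$ and $y\in D$, define

$$F_{\psi,y}=\big\{(\psi(h(y_j)))_{j=1}^n:\ h\in H\big\},$$

$$B_{\psi,y}=\big\{v\in\{-1,1\}^n:\ a(f,v)\ge(\tfrac12+\theta)n\ \text{ for some } f\in F_{\psi,y}\big\}.$$

**Lemma 1.** *If $A$ is $(L,\delta)$ weakly represented in $H$, then $A\subset B_{\psi,y}$ for some $\psi\in\Psi$ and $y\in D$.*

**Proof.** Let $x$ and $\phi$ represent $A$, and choose $y\in D$ with $d_n(x,y)<\theta/(4L)$. Set $\psi=1$ on the cells throughout which $\phi\ge1/2$, set $\psi=-1$ on those throughout which $\phi\le-1/2$, and set $\psi=0$ elsewhere. Since $\phi$ is $L$-Lipschitz, $\psi\in\Psi$.

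Given $v\in A$, take $h$ as in Definition 2. At most $\theta n$ indices have $|h(x_j)-h(y_j)|>1/(4L)$. Hence at least $(\frac12+\theta)n$ indices satisfy both $\phi(h(x_j))=v(j)$ and $|h(x_j)-h(y_j)|\le1/(4L)$. For each such $j$, the whole cell containing $h(y_j)$ lies within $1/(2L)$ of $h(x_j)$. So $|\phi-v(j)|\le1/2$ on that cell, and $\psi(h(y_j))=v(j)$. ∎

### 2.2 Counting Agreements

Say that $F\subset\{-1,0,1\}^n$ *shatters* $S\subset[n]$ if every element of $\{-1,1\}^S$ is the restriction of a member of $F$. Let $s(F)$ be the number of sets that $F$ shatters. The empty set is counted exactly when $F\ne\emptyset$. A maximum over the empty set is taken to be $0$.

**Lemma 2.** *For every $F\subset\{-1,0,1\}^n$ and $\lambda\ge1$,*

$$Z(F):=\sum_{v\in\{-1,1\}^n}\ \max_{f\in F}\lambda^{a(f,v)}\ \le\ (1+\lambda)^n\,s(F).$$

**Proof.** We use induction on $n$. For $n=0$, both sides equal $|F|$. For $n\ge1$, let a prime denote deletion of the last coordinate, and put

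$$F'=\{f':f\in F\},\qquad F_\pm=\{f':f\in F,\ f(n)=\pm1\}.$$

Any set shattered by $F'$, $F_+$ or $F_-$ is shattered by $F$. If $S$ is shattered by both $F_+$ and $F_-$, then $F$ also shatters $S\cup\{n\}$. Therefore $s(F')\le s(F)$ and

$$s(F_+)+s(F_-)\le s(F).\tag{2.1}$$

Now write

$$\lambda^{a(f,v)}=\lambda^{a(f',v')}+(\lambda-1)\,\mathbf 1_{\{f(n)=v(n)\}}\,\lambda^{a(f',v')}.$$

Maximize the two terms separately over $f\in F$ and sum over $v$. With the induction hypothesis and (2.1), this gives

$$\begin{aligned}Z(F)&\le2Z(F')+(\lambda-1)\big(Z(F_+)+Z(F_-)\big)\\ &\le\big(2+(\lambda-1)\big)(1+\lambda)^{n-1}s(F)=(1+\lambda)^ns(F).\qquad∎\end{aligned}$$

**Proof of Theorem 1.** Fix $\psi\in\Psi$ and $y\in D$, and write $F=F_{\psi,y}$ and $B=B_{\psi,y}$. If $F$ shatters a nonempty set $S$, then the points $y_j$, $j\in S$, are distinct, and they form a $1/L$ P-shattered set with $V_\pm=\psi^{-1}(\pm1)$. Thus $|S|\le cn$, and

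$$s(F)\le\sum_{i\le cn}\binom ni\le c^{-cn}(1+c)^n\le(e/c)^{cn}\le e^{\theta^2n}.$$

Each $v\in B$ contributes at least $\lambda^{(1/2+\theta)n}$ to $Z(F)$. Apply Lemma 2 with $\lambda=e^{4\theta}$ and use $\cosh t\le e^{t^2/2}$ to obtain

$$\frac{|B|}{2^n}\le s(F)\left(\frac{1+\lambda}{2\lambda^{1/2+\theta}}\right)^n=s(F)\left(e^{-4\theta^2}\cosh2\theta\right)^n\le e^{-\theta^2n}.$$

A uniformly random $N$-element set $A$ lies in $B$ with probability $\binom{|B|}{N}\big/\binom{2^n}{N}\le(|B|/2^n)^N$. By Lemma 1 and a union bound over $\Psi\times D$,

$$\Pr\big(A\text{ is }(L,\delta)\text{ weakly represented in }H\big)\le\exp\big(9L+2+\log|D|-\theta^2Nn\big).$$

By the hypotheses on $N$ and $n$, each of $9L$, $2$ and $\log|D|$ is at most $\theta^2Nn/4$. The probability is therefore at most $\exp(-\theta^2Nn/4)$. ∎

## 3 Concluding Remarks

Lemma 2 extends Pajor's form of the Sauer–Shelah lemma. Dividing by $\lambda^n$ and letting $\lambda\to\infty$ gives $|F\cap\{-1,1\}^n|\le s(F)$, which counts exact matches. Values of $\lambda$ near $1$ count matches on slightly more than half of the coordinates, and this is why weak representation needs no separate argument.

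The proof allows $c(\delta)$ of order $\theta^2/\log(1/\theta)$ and $c''(\delta)$ of order $\theta^2$, the same orders that the argument in [7] yields. The logarithm can be removed using the considerably harder estimate of [9], but Theorem 1 does not require this.

Finally, two examples show that $c(\delta)$ and $C(\delta)$ must be allowed to differ. In both, $N=n$ is large and $|\Omega|\le n+1$, so the covering term in Theorem 1 is at most $\log(n+1)$.

First, let $d=\lceil(2\delta-1)n\rceil$, $\Omega=[d+1]$, $H=\{-1,1\}^\Omega$ and $x_j=\min\{j,d+1\}$. Any sign vector can be matched on its first $d$ coordinates and on at least half of the others. So every $A$ is $(1,\delta)$ weakly represented, while the P-dimension is at most $d+1$. This forces $c(\delta)\le2\delta-1$.

Second, let $\Omega=[n]$ and $H=\{h_1,\dots,h_n\}$, where $h_i(j)=(i-1)/n+j/n^2$. These $n^2$ values are at least $n^{-2}$ apart, so a $2n^2$-Lipschitz function can assign them arbitrary signs. Every $A$ of size $n$ is thus $(2n^2,1)$ weakly represented, while the P-dimension is at most $\log_2n$. This forces $C(\delta)>1/(2k')$. Since $k'$ is absolute, $c(\delta)<C(\delta)$ for all $\delta$ close enough to $1/2$.
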